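\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Br}{{\rm Br}}
\newcommand{\nz}[1]{\|#1\|_{\mathbb Z}}

\begin{document}

\title{The best pointwise rate of penalized spline estimators\\ in quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far tuning can improve a penalized spline quantile estimator at an interior point. The knots are $k/K$ with $K\le n^{1/2}$. The number $K$ and the smoothing parameter are nonrandom, but may depend on the point and on the design and error distributions, which are assumed regular. The risk is the truncated mean squared error, maximized over a class of smooth quantile functions. For cubic splines with the second difference penalty, the known rate is $n^{-8/9}$. We show that the best rate is $n^{-12/13+o(1)}$ at almost every point, and that no point admits a rate faster than $n^{-12/13}$, even for analytic functions. The exact order is given by the continued fraction of the point. Matching bounds for the other positive degrees and penalty orders, and asymptotic normality under a plug-in smoothing parameter, are also obtained.
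\end{abstract}

\section{Introduction}

Quantile regression, introduced by Koenker and Bassett (1978), describes a response $Y$ through its conditional $\tau$-quantile given a predictor $X$. When this function has no known parametric form, it is often fitted by $B$-splines of degree $p$ with the $m$th difference penalty of Eilers and Marx (1996). The pair $(p,m)$ is fixed in advance, most often as $(3,2)$. The user then chooses the number $K$ of knot intervals and the smoothing parameter $\lambda$. We ask how accurate the fit at a given point can be made by these two choices.

Let us say that an estimator has {\it order} $\sigma$ if its squared error is of size $n^{-\alpha(\sigma)}$, where
\[
\alpha(\sigma)=\frac{2\sigma}{2\sigma+1}.
\]
Earlier studies give two orders. With few knots the order is $p+1$. For mean regression this is due to Zhou et al.\ (1998) without a penalty and to Claeskens et al.\ (2009) with one. Yoshida (2012) obtained it for quantile regression, together with a normal limit whose centering is the sum of an approximation bias and a penalty bias. With many knots, the least squares estimator has order $2m$ at interior points (Li and Ruppert (2008), Wang et al.\ (2011), Xiao et al.\ (2012)). Upper bounds for global errors in both regimes were given by Xiao (2019) and, for losses that include the check function, by Kalogridis and Van Aelst (2020) and Huang and Su (2021). Cattaneo et al.\ (2024) proved uniform Bahadur representations for unpenalized estimators. For $(p,m)=(3,2)$ both known orders equal $4$, which suggests that $n^{-8/9}$ is the limit of the method.

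In this paper we show that the limit at a point is different, and we find it. Our setting is that of Yoshida (2012): the knots are $k/K$, we have $K\le n^{1/2}$, and the tuning is nonrandom. Under smoothness conditions on the model, we first obtain the maximal risk at an interior point $x$, up to constant factors, for every $(K,\lambda)$. We then minimize it. When $2m=p+1$, the two biases are multiples of the same derivative. They have opposite signs near a knot, so one value of $\lambda$ cancels them. The next term is proportional to the distance from $Kx$ to the nearest integer, and the term after that cannot be removed as well. As a result, the order that can be sustained for all large $n$ at an irrational point is, up to a factor $n^{o(1)}$ in the risk,
\[
p+2+\frac{1}{\mu(x)-1},
\]
where $\mu(x)$ is the irrationality exponent of $x$. This equals $p+3$ for almost every $x$. The tuning must depend on the point, since a single tuning improves on the known order only on a set of vanishing measure.

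Several ingredients have precedents. The bias formula of Zhou et al.\ (1998) already vanishes at the zeros of a Bernoulli polynomial. The closest work known to us is Schwarz and Krivobokova (2016), who used Fourier methods to obtain a leading bias term containing both contributions for least squares splines. Extra accuracy at special points of a mesh is called superconvergence in numerical analysis (Wahlbin (1995), Yang and Zhang (2026)), and for $(p,m)=(1,1)$ our cancellation is the one behind Numerov's formula. Sain and Scott (2002) studied kernel bandwidths with zero bias, which, unlike our tuning, depend on the function being estimated. Johnstone and Raimondo (2004) found rates governed by continued fractions in boxcar deconvolution. To our knowledge, the improved rates and the matching lower bounds below are new.

Section 2 defines the estimator and its risk, and Section 3 states the results. Section 4 works out the common choices of $(p,m)$. Section 5 discusses the scope of the results. The proofs are collected in the Appendix.

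\section{Penalized spline estimator and its pointwise risk}

Fix $\tau\in(0,1)$ and integers $p,m\ge1$. We observe
\[
Y_i=\eta(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\]
where the $(X_i,\varepsilon_i)$ are independent copies of a pair $(X,\varepsilon)$ with $X\in[0,1]$ and $P(\varepsilon<0|X)=\tau$. Thus $\eta$ is the conditional $\tau$-quantile function. The error may depend on $X$.

For $k=-p+1,\dots,K$, let $B_k$ be the $B$-spline of degree $p$ with knots $(k-1)/K,\dots,(k+p)/K$ (see de Boor (2001)), and let $\bm B(u)$ be the vector of these functions. Let $D_m$ be the $m$th difference matrix and $\rho_\tau(y)=y\{\tau-I(y<0)\}$. The estimator is $\hat\eta(x)=\bm B(x)^T\hat{\bm b}$, where $\hat{\bm b}$ is any measurable minimizer of
\begin{equation}\label{obj}
\sum_{i=1}^n\rho_\tau\bigl(Y_i-\bm B(X_i)^T\bm b\bigr)+\frac{\lambda}{2}\bm b^TD_m^TD_m\bm b .
\end{equation}
For a class $\mathcal F$ of quantile functions, with the law of $(X,\varepsilon)$ held fixed, put
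\[
R_n(x;K,\lambda)=\sup_{\eta\in\mathcal F}E\bigl[\min\{(\hat\eta(x)-\eta(x))^2,1\}\bigr],\qquad
R_n^*(x)=\inf_{m\le K\le n^{1/2},\ \lambda\ge0}R_n(x;K,\lambda).
\]
The truncation lets us avoid moment conditions on $\varepsilon$. All our lower bounds hold a fortiori without it.

\section{Asymptotic theory}

\noindent{\bf Assumptions}
\begin{enumerate}
\item $X$ has a density $f_X$ that is bounded away from zero and infinity on $[0,1]$.
\item $(X,\varepsilon)$ has a density $g$ that is Lipschitz on $[0,1]\times[-e_*,e_*]$ for some $e_*>0$. The function $w(u)=g(u,0)$ is positive and belongs to $C^3[0,1]$.
\item The tuning satisfies $m\le K\le n^{1/2}$ and $\lambda\ge0$.
\item $\mathcal F$ is a bounded subset of $C^s[0,1]$, where $s=\max(p+1,2m)+2$. For every $N$, it contains a neighborhood of zero in the space of polynomials of degree at most $N$.
\end{enumerate}

Assumption 4 allows a ball in $C^{S}[0,1]$ for any $S\ge s$, or a ball of bounded analytic functions on a complex neighborhood of $[0,1]$. The number $w(x)$ is the joint density of $(X,Y)$ at $(x,\eta(x))$.

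We use the notation
\[
r=p+1,\quad \theta=\frac{\lambda K}{n},\quad \theta_x=\frac{\theta}{w(x)},\quad
h=\min\Bigl\{1,\frac{(1+\theta)^{1/(2m)}}{K}\Bigr\},\quad t=Kx-\lfloor Kx\rfloor .
\]
Here $h$ acts as a bandwidth, and $t$ is the position of $x$ in its knot interval. Let $\Br_j$ be the $j$th Bernoulli polynomial. For $j\ge r$, let $a_j$ be the $1$-periodic function with
\[
a_j(t)=-(-1)^{j-r}\binom{j-1}{r-1}\frac{\Br_j(t)}{j!},\qquad 0\le t\le1 .
\]
For $j\ge1$, define
\[
d_j=\begin{cases}a_j(t)-(-1)^m\theta_xI(j=2m),& j\in\{r,r+1\},\\ -(-1)^m\theta_xI(j=2m),&\text{otherwise,}\end{cases}
\qquad\quad \beta=\sum_jK^{-j}|d_j|+K^{-s}.
\]
The main part of the bias is $\sum_jK^{-j}d_j\eta^{(j)}(x)$. The first result gives the risk of every tuning.

\begin{proposition}\label{risk}
Let $J\subset(0,1)$ be a compact interval. Under the Assumptions there are constants $c,C>0$ and $n_0$ such that, for all $n\ge n_0$, $x\in J$ and $(K,\lambda)$,
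\[
c\Bigl\{\min(\beta^2,1)+\frac1{nh}\Bigr\}\le R_n(x;K,\lambda)\le C\Bigl\{\min(\beta^2,1)+\frac1{nh}\Bigr\}.
\]
\end{proposition}

To minimize this expression we need some facts on continued fractions (see Khinchin (1964) and Bugeaud (2004)). Write $\nz y$ for the distance from $y$ to the nearest integer. The convergents $x_k$ of an irrational $x$ are reduced fractions, and their denominators $q_k$ satisfy
\begin{equation}\label{cf}
\frac1{2q_kq_{k+1}}<|x-x_k|<\frac1{q_kq_{k+1}} .
\end{equation}
The irrationality exponent $\mu(x)$ is the supremum of those $\mu$ for which $\nz{Kx}<K^{1-\mu}$ for infinitely many $K$. It equals $1+\limsup_k\log q_{k+1}/\log q_k$. It takes every value in $[2,\infty]$, and it is $2$ for almost every $x$. The number $x$ is badly approximable if $q_{k+1}/q_k$ is bounded.

Put $K_0=n^{1/(2p+7)}$. For irrational $x$, choose $k$ with $q_k\le K_0<q_{k+1}$, and set
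\[
K_1=\Bigl(\frac{n}{q_k^2q_{k+1}^2}\Bigr)^{1/(2p+3)},\qquad K_n^*(x)=\min\{q_{k+1},\max(K_0,K_1)\}.
\]
For rational $x$, set $K_n^*(x)=K_0$. Our main result includes the case $(p,m)=(3,2)$.

\begin{theorem}\label{main}
Let $2m=p+1$ and $x\in(0,1)$. Under the Assumptions, as $n\to\infty$,
\[
R_n^*(x)\asymp K_n^*(x)/n .
\]
In particular $R_n^*(x)\ge cn^{-\alpha(p+3)}$, and $R_n^*(x)=O(n^{-\alpha(p+3)})$ if and only if $x$ is rational or badly approximable. For irrational $x$,
\[
\limsup_{n\to\infty}\frac{\log R_n^*(x)}{\log n}=-\alpha\Bigl(p+2+\frac1{\mu(x)-1}\Bigr).
\]
\end{theorem}

The next theorem gives the highest possible order and the typical order for every $(p,m)$.

\begin{theorem}\label{all}
Suppose that the Assumptions hold, let $x\in(0,1)$, and define $\bar\sigma$, $\sigma$ and $\mathcal X$ as follows.
\begin{center}
\begin{tabular}{l|c|c|l}
\hline
 & $\bar\sigma$ & $\sigma$ & $\mathcal X$\\ \hline
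$2m\le p$ & $p+2$ & $p+2$ & badly approximable numbers\\
$2m=p+1$ & $p+3$ & $p+3$ & rational or badly approximable numbers\\
$2m=p+2$ & $p+4$ & $p+2$ & reduced fractions with even denominator\\
$2m\ge p+3$ & $2m$ & $2m$ & all numbers\\ \hline
\end{tabular}
\end{center}
Then $R_n^*(x)\ge cn^{-\alpha(\bar\sigma)}$ for some $c>0$ and all large $n$. If $x\in\mathcal X$, then $R_n^*(x)\asymp n^{-\alpha(\bar\sigma)}$. If $x$ is irrational with $\mu(x)=2$, then $R_n^*(x)=n^{-\alpha(\sigma)+o(1)}$.
\end{theorem}

The smoothing parameter that attains the bound in Theorem \ref{main} is
\begin{equation}\label{lam}
\lambda_n=\frac{n\,w(x)}{K}\,\frac{|\Br_{p+1}(t)|}{(p+1)!}.
\end{equation}
Its only unknown factor is $w(x)$, which can be estimated. Let $G=\int_0^1f_X\bm B\bm B^T$ and $G_w=\int_0^1w\bm B\bm B^T$, and let
\[
\Phi_n(x)=\frac{\tau(1-\tau)}{K}\bm B(x)^T\Bigl(G_w+\frac{\lambda_n}{n}D_m^TD_m\Bigr)^{-1}G\Bigl(G_w+\frac{\lambda_n}{n}D_m^TD_m\Bigr)^{-1}\bm B(x)
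\]
be the variance expression of Yoshida (2012).

\begin{theorem}\label{clt}
Let $2m=p+1$, $\eta\in C^{p+3}[0,1]$ and $x\in(0,1)$, and suppose that Assumptions 1--3 hold. Let $K=K_n$ be nonrandom, with $\nz{K_nx}\to0$ and
\[
\Delta_n:=\sqrt{n/K_n}\,\bigl(K_n^{-p-2}\nz{K_nx}+K_n^{-p-3}\bigr)=O(1).
\]
Compute $\hat\eta$ with the smoothing parameter (\ref{lam}), replacing $w(x)$ by an estimator $\hat w\ge0$ such that $\hat w-w(x)=O_P(n^{-2/(2p+7)})$. Then $\hat\eta(x)-\eta(x)=O_P(\sqrt{K_n/n})$, and the conditions on $K_n$ can be met with $K_n\asymp K_n^*(x)$. Moreover $\Phi_n(x)\asymp1$, and if $\Delta_n\to0$, then
\[
\sqrt{\frac{n}{K_n\Phi_n(x)}}\,\{\hat\eta(x)-\eta(x)\}\stackrel{D}{\longrightarrow}N(0,1).
\]
\end{theorem}

Finally, one tuning cannot give the improvement at a positive fraction of the points.

\begin{theorem}\label{meas}
Suppose that the Assumptions hold, that $(K_n,\lambda_n)$ is any nonrandom tuning not depending on $x$, and that $\epsilon_n\downarrow0$. Put $\sigma_0=\max(p+1,2m)$. Then the Lebesgue measure of $\{x\in(0,1):R_n(x;K_n,\lambda_n)\le\epsilon_nn^{-\alpha(\sigma_0)}\}$ tends to zero.
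\end{theorem}

\begin{remark}
For a given $x$, the lower bounds use only finitely many polynomials, which do not depend on $n$, $K$ or $\lambda$. Further smoothness of $\eta$ therefore does not help.
\end{remark}

\begin{remark}
Yoshida (2012) obtains order $p+1$ with $K_n\asymp n^{1/(2p+3)}$ and $\lambda_n=O(n^{(p+m+1)/(2p+3)})$. For $K_n$ of this size with $\nz{K_nx}\to0$, we have $\Delta_n\to0$. Hence Theorem \ref{clt} needs neither of his two bias corrections. The value (\ref{lam}) is then of size $n^{(2p+2)/(2p+3)}$, which lies above his range when $2m=p+1$.
\end{remark}

\begin{remark}
A suitable $\hat w$ exists under our assumptions. Let $\tilde\eta(x)$ be the unpenalized estimator with $K\asymp n^{1/5}$. Its error is $O_P(n^{-2/5})$ by Proposition \ref{risk}. Put
\[
\hat w=\frac1{4\sqrt n}\,\#\bigl\{i:|X_i-x|\le n^{-1/4},\ |Y_i-\tilde\eta(x)|\le n^{-1/4}\bigr\}.
\]
If $\tilde\eta(x)$ is replaced by a number within $n^{-1/4}$ of $\eta(x)$, the expected count is $4\sqrt n\{w(x)+O(n^{-1/4})\}$ by Assumption 2. Bernstein's inequality, applied to rectangles whose horizontal sides lie on a grid of mesh $1/n$, bounds the deviations of all these counts by $O_P(n^{1/4}\sqrt{\log n})$. Thus $\hat w-w(x)=O_P(n^{-1/4}\sqrt{\log n})$, and $1/4>2/(2p+7)$.
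\end{remark}

\section{Examples}

When $2m\in\{p+1,p+2\}$, exactly one pair $(t,\theta_x)=(t^*,\theta^*)$ makes all the $d_j$ vanish. For this pair, the linearized bias for the function $(u-x)^s/s!$ is $K^{-s}\{\Xi+O(K^{-1})\}$ with $\Xi\ne0$. The formulas in the proof of Lemma \ref{lowbias} give the following values.
\begin{center}
\begin{tabular}{c|cccc}
\hline
$(p,m)$ & $t^*$ & $\theta^*$ & $s$ & $\Xi$\\ \hline
$(1,1)$ & $0$ & $1/12$ & $4$ & $-1/240$\\
$(2,2)$ & $1/2$ & $7/1920$ & $6$ & $1/60480$\\
$(3,2)$ & $0$ & $1/720$ & $6$ & $-1/10080$\\ \hline
\end{tabular}
\end{center}
In the first row, the penalty changes the Gram stencil $(1,4,1)/6$ into Numerov's stencil $(1,10,1)/12$. The last row can also be checked directly. On the whole line with constant $w$, the linearized cubic fit at a knot multiplies the function $e^{zKu}$ by
\[
\frac{(1+y/6)(y/z^2)^2}{1+y/3+y^2/40+y^3/5040+\theta_xy^2}=1+\Bigl(\frac1{720}-\theta_x\Bigr)z^4+O(z^6),\qquad y=4\sinh^2(z/2).
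\]
At $\theta_x=1/720$ this is $1-z^6/10080+O(z^8)$. So the rule for cubic splines is to place a knot at $x$ and take $\lambda=nw(x)/(720K)$.

For $(p,m)=(3,2)$, Theorem \ref{main} gives $R_n^*(x)\asymp n^{-12/13}$ at $x=1/2$ and at $x=(\sqrt5-1)/2$. At a point with $\mu(x)=3$, the best exponent that holds for all large $n$ is $11/12$, up to $o(1)$. At the Liouville number $\sum_{k\ge1}10^{-k!}$ it is $10/11$. Each of these exceeds $8/9$.

\section{Discussion}

We have found the best pointwise rate that tuning can give a penalized spline quantile estimator. For the usual cubic spline with second differences, it is two orders above the known rate at almost every point, and it is never more than that. The gain in the exponent is modest, and we make no claim about moderate sample sizes.

The lower bounds concern nonrandom tuning, which may use everything about the model except $\eta$. They do not cover general rules that select $(K,\lambda)$ from the responses. They also do not cover boundary points, $p=0$ or $K>n^{1/2}$. The continued fraction enters because the knots are $k/K$. If the grid could be shifted, we would expect the order $\bar\sigma$ at every interior point, but we have not treated that estimator.

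\section*{Appendix}

Positive constants $c,C$ depend only on $p,m,\tau,J,\mathcal F$ and the law of $(X,\varepsilon)$. The symbols $O$, $o$ and $\asymp$ are uniform in $x\in J$, $K$ and $\lambda$. In the proofs of Theorems \ref{main}--\ref{clt}, constants may also depend on $x$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\|\cdot\|_s$ for the $C^s$ norm and $L=\sup_{\mathcal F}\|\eta\|_s$. Put $\delta=1/K$, $\ell=Kh\ge1$ and
\[
A=KG_w+\theta D_m^TD_m,\qquad H(x,u)=K\bm B(x)^TA^{-1}\bm B(u),\qquad S\eta(x)=\int_0^1H(x,u)w(u)\eta(u)\,du .
\]
The operator $S$ is the linearized population version of the estimator, and $S1=1$.

For odd $j\ge3$, the zeros of $\Br_j$ in $[0,1]$ are $0,1/2,1$, and they are simple. For even indices,
\begin{equation}\label{bern}
\frac{\Br_{2k}(0)}{(2k)!}=(-1)^{k+1}\gamma_k,\qquad \frac{\Br_{2k}(1/2)}{(2k)!}=(-1)^k\bar\gamma_k,
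\end{equation}
where $\gamma_k=2\sum_{l\ge1}(2\pi l)^{-2k}$ and $\bar\gamma_k=2\sum_{l\ge1}(-1)^{l-1}(2\pi l)^{-2k}=(1-2^{1-2k})\gamma_k$. Hence $a_r$ has a zero, but $a_r$ and $a_{r+1}$ have no common zero.

Call $(p,m)$ {\it resonant} if $2m\in\{r,r+1\}$. In that case $s=2m+2\le2r$. By the definition of $\beta$, there is a constant $\bar\theta\ge1$ such that
\begin{gather}
h\asymp\delta\ \text{ if }\theta\le\bar\theta,\qquad \beta\ge c\theta\delta^{2m}\ge ch^{2m}/2\ \text{ if }\theta>\bar\theta,\label{b1}\\
\beta\ge c(\theta\delta^{2m}+\delta^{r+1})\ \text{ if $(p,m)$ is not resonant.}\label{b2}
\end{gather}
In all cases it follows that
\begin{equation}\label{b3}
\beta\ge ch^s,\qquad \beta\ge c\delta^{2r},\qquad \beta+\delta^r\asymp\theta\delta^{2m}+\delta^r .
\end{equation}

\begin{lemma}\label{green}
There is $c_0>0$ such that $|(A^{-1})_{jk}|\le C\ell^{-1}e^{-c_0|j-k|/\ell}$. Consequently $\|A^{-1}\bm v\|_\infty\le C\|\bm v\|_\infty$ and, for $x,u\in[0,1]$,
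\[
|H(x,u)|\le Ch^{-1}e^{-c_0|x-u|/h},\qquad \|S\eta-\eta\|_\infty\le Ch\|\eta'\|_\infty,\qquad \int_0^1H(x,u)^2du\asymp h^{-1}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{green}]
On each knot interval the nonzero $B$-splines form a basis of the polynomials of degree at most $p$. Therefore $\bm v^TA\bm v\asymp\mathcal E(\bm v):=|\bm v|^2+\theta|D_m\bm v|^2$. Since $\ell^{2m}\le1+\theta$, we have $|\bm v|+\ell^m|D_m\bm v|\le C\mathcal E(\bm v)^{1/2}$.

Let $y$ be the spline of degree $m$ on $[0,K+p-m]$ with integer knots and coefficients $\bm v$. Then $\|y^{(i)}\|_{L_2}\asymp|D_i\bm v|$ for $0\le i\le m$, and $\|y\|_\infty\asymp\|\bm v\|_\infty$. The interval has length at least $\ell/m$. The Sobolev inequalities at scale $\ell$ thus give
\begin{equation}\label{sob}
\ell^i|D_i\bm v|+\ell^{1/2}\|\bm v\|_\infty\le C\mathcal E(\bm v)^{1/2},\qquad 0\le i\le m .
\end{equation}

We now use exponential weights, following Combes and Thomas (1973). Fix $k$ and let $V=\diag(e^{a(j-k)})_j$, where $a=\pm c_0/\ell$ if $\ell<K$ and $a=0$ if $\ell=K$. We claim that, for small $c_0$,
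\begin{equation}\label{coer}
(V\bm v)^TAV^{-1}\bm v\ge c\,\mathcal E(\bm v).
\end{equation}
Only the case $\ell<K$ needs proof, and there $\theta\le\ell^{2m}$. The matrix $KG_w$ is banded with bounded entries, so the weights change its contribution by $O(c_0|\bm v|^2)$. The penalty contributes $\theta\langle(e^aT-1)^m\bm v,(e^{-a}T-1)^m\bm v\rangle$, where $T$ is the forward shift. Write $e^{\pm a}T-1=e^{\pm a}(T-1)+(e^{\pm a}-1)$ and expand the power. By (\ref{sob}), each of the two vectors differs from $(T-1)^m\bm v$ by $O(c_0\ell^{-m}\mathcal E(\bm v)^{1/2})$ in norm. So the left side of (\ref{coer}) is $\bm v^TA\bm v+O(c_0\mathcal E(\bm v))$, which proves the claim.

Take $\bm v$ to be $V$ times the $k$th column of $A^{-1}$. The left side of (\ref{coer}) is then the $k$th entry of $\bm v$. By (\ref{sob}), $\ell\|\bm v\|_\infty^2\le C\|\bm v\|_\infty$, so $\|\bm v\|_\infty\le C/\ell$. Using both signs of $a$ gives the bound on $A^{-1}$. When $\ell=K$, the exponential factor in that bound is bounded below.

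The remaining upper bounds follow from this and $S1=1$. For the last lower bound, note that the set $|u-x|>Ch$ contributes at most $1/2$ to $\int H(x,u)w(u)du=1$ when $C$ is large. Apply the Cauchy--Schwarz inequality on its complement.
\end{proof}

The next two lemmas use the exponential splines of Schoenberg (1973). Let $M$ be the centered cardinal $B$-spline of degree $p$, so that $B_k(u)=M(Ku-\nu_k)$ with $\nu_k=k-1+r/2$. We have $\varphi(z):=\int M(v)e^{zv}dv=\{2\sinh(z/2)/z\}^r$. For small $|z|$,
\begin{equation}\label{F}
F(z,v):=\frac1{\varphi(z)}\sum_{k\in\mathbb Z}M(v-\nu_k)e^{z(\nu_k-v)}
=\sum_{l\in\mathbb Z}\Bigl(\frac{z}{z+2\pi{\rm i}l}\Bigr)^re^{2\pi{\rm i}lv}=1+\sum_{j\ge r}a_j(v)z^j .
\end{equation}
Indeed, $F$ is $1$-periodic in $v$, and its $l$th Fourier coefficient is $(-1)^{lr}\varphi(z+2\pi{\rm i}l)/\varphi(z)$. The last equality follows from the binomial series and the identity $\sum_{l\ne0}(2\pi{\rm i}l)^{-j}e^{2\pi{\rm i}lv}=-\Br_j(v)/j!$ on $[0,1]$.

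\begin{lemma}\label{bias}
There is $h_0\in(0,1)$ such that, for $h\le h_0$, $x\in J$ and $\|\eta\|_s\le1$,
\begin{gather}
|S\eta(x)-\eta(x)|\le C(\theta\delta^{2m}+\delta^r),\label{crude}\\
S\eta(x)-\eta(x)=\sum_j\delta^jd_j\eta^{(j)}(x)+O(h\beta+\delta^s).\label{fine}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{bias}]
Multiply $\eta$ by a fixed smooth function that equals $1$ near $J$ and vanishes near $0$ and $1$. By Lemma \ref{green}, this changes $S\eta(x)$ by $O(e^{-c/h})=O(h^{s+1})$, which is negligible by (\ref{b3}). We may therefore assume that $\eta$ vanishes near the endpoints, and we extend it by zero.

Write $1/\varphi(z)=\sum_i\pi_iz^i$, so that $\pi_0=1$ and $\pi_1=0$. Put $b_k^*=\sum_{i<s}\pi_i\delta^i\eta^{(i)}(\delta\nu_k)$ and $\eta^*=\bm B^T\bm b^*$. Let $s'=r+3$ if $2m=r+1$, and $s'=r+2$ otherwise. Then $s'\le\min(s,2r)$. Taylor expansion of $b_k^*$ at $u$, compared with (\ref{F}), gives
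\[
\eta^*(u)-\eta(u)=\sum_{j=r}^{s'-1}\delta^ja_j(Ku)\eta^{(j)}(u)+O(\delta^{s'}).
\]
By the definition of $A$,
\[
S\eta-\eta^*=\bm B^TA^{-1}\Bigl\{K\int_0^1w(\eta-\eta^*)\bm B-\theta D_m^TD_m\bm b^*\Bigr\}.
\]
For small $h_0$, the entries in braces vanish for indices near either end.

The function $a_j$ has mean zero, and $\varphi$ has zeros of order $r$ at $2\pi{\rm i}l$, $l\ne0$. Hence $B_k(u)a_j(Ku)$ is orthogonal to the polynomials of degree less than $r$. Subtract from $w\eta^{(j)}$ its Taylor polynomial of degree $s'-j-1\le\min(2,r-1)$ at $\delta\nu_k$. This shows that $K\int w(\eta-\eta^*)B_k=O(\delta^{s'})$.

Next, $(D_m^TD_m\bm b^*)_k$ is $(-1)^m$ times the central difference of $\bm b^*$ of order $2m$. The terms of $b_k^*$ with $i\ge2$ contribute $O(\delta^{i+\min(2m,s-i)})=O(\delta^{2m+2})$. By the symmetry of the difference and of $B_k$,
\[
(D_m^TD_m\bm b^*)_k=(-1)^m\delta^{2m}K\int B_k\eta^{(2m)}+O(\delta^{2m+2}).
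\]
With Lemma \ref{green} we obtain
\begin{equation}\label{mid}
S\eta(x)-\eta(x)=\sum_{j=r}^{s'-1}\delta^ja_j(t)\eta^{(j)}(x)-(-1)^m\theta\delta^{2m}S(\eta^{(2m)}/w)(x)+O(\delta^{s'}+\theta\delta^{2m+2}).
\end{equation}
This proves (\ref{crude}), whose right side is $O(h^2)$.

Apply (\ref{crude}) to the function $u\mapsto u-x$, and bound a quadratic Taylor remainder by Lemma \ref{green}. We get $S\phi(x)=\phi(x)+O(h^2\|\phi\|_{C^2})$ for $\phi\in C^2[0,1]$. Use this in (\ref{mid}) with $\phi=\eta^{(2m)}/w$. The total error is $O(\delta^{s'}+\theta\delta^{2m}h^2)$, which is $O(h\beta+\delta^s)$ by (\ref{b1}) and (\ref{b2}). A term with $j=r+2$ occurs in (\ref{mid}) only if $2m=r+1$. Then $r$ is odd and $|a_{r+2}(t)|\le C|a_r(t)|=C|d_r|$, so this term is $O(\delta^2\beta)$. This proves (\ref{fine}).
\end{proof}

\begin{lemma}\label{lowbias}
Let $\eta_j(u)=(u-x)^j/j!$. If $h_0$ is small enough, then for $h\le h_0$ and $x\in J$,
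\[
\beta':=\max\{|S\eta_j(x)|:j\in\{r,r+1,2m,s\}\}\ge c\beta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lowbias}]
By (\ref{fine}), $\beta\le C(\beta'+h\beta+\delta^s)$. For small $h_0$ this gives $\beta\le C_1(\beta'+\delta^s)$, and we are done unless $\beta\le2C_1\delta^s$. By (\ref{b2}), for small $h_0$ this can happen only in the resonant case. It then implies $|d_r|+|d_{r+1}|\le C\delta$. It suffices to show that $|S\eta_s(x)|\ge c\delta^s$ in this situation.

Of $d_r$ and $d_{r+1}$, the one with odd index vanishes only for $t\in\{0,1/2\}$. The other equals $a_{2m}(t)-(-1)^m\theta_x$. By (\ref{bern}), their only common zero in $(\mathbb R/\mathbb Z)\times[0,\infty)$ is
\[
(t^*,\theta^*)=(0,\gamma_m)\ \text{ if }2m=r,\qquad (t^*,\theta^*)=(1/2,r\bar\gamma_m)\ \text{ if }2m=r+1 .
\]
In our situation $\theta_x$ is bounded. By compactness, $(t,\theta_x)$ is as close to $(t^*,\theta^*)$ as we wish when $h_0$ is small.

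We first solve the problem on the whole line with the constant weight $w(x)$. Put
\[
\Lambda(z)=\sum_{l\in\mathbb Z}\Bigl(\frac z{z+2\pi{\rm i}l}\Bigr)^{2r}+(-1)^m\theta_x\frac{\{2\sinh(z/2)\}^{2m}}{\varphi(z)^2},\qquad
b_k(z)=\frac{e^{z(\nu_k-Kx)}}{\varphi(z)\Lambda(z)} .
\]
Then $y_z(v):=\sum_kb_k(z)M(v-\nu_k)=e^{z(v-Kx)}F(z,v)/\Lambda(z)$. Integrating the Fourier series (\ref{F}) term by term gives, for every $k\in\mathbb Z$,
\begin{equation}\label{frozen}
\int M(v-\nu_k)\{y_z(v)-e^{z(v-Kx)}\}dv+(-1)^m\theta_x\{2\sinh(z/2)\}^{2m}b_k(z)=0 .
\end{equation}
Here $\{2\sinh(z/2)\}^{2m}b_k(z)$ is the central difference of order $2m$ of the sequence $b_k(z)$.

Let $[z^s]$ denote the coefficient of $z^s$, and put $\tilde b_k=\delta^s[z^s]b_k(z)$. Then $|\tilde b_k|\le C\delta^s(1+|\nu_k-Kx|)^s$. Take the coefficient of $z^s$ in (\ref{frozen}). Except for a bounded number of indices at each end, it shows that the $k$th entry of $A\tilde{\bm b}-K\int w\eta_s\bm B$ is
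\[
K\int\{w-w(x)\}B_k(\bm B^T\tilde{\bm b}-\eta_s)=O\bigl(\delta^{s+1}(1+|\nu_k-Kx|)^{s+1}\bigr).
\]
The exceptional entries are $O(1)$ and obey the same bound, because there $|\nu_k-Kx|\asymp K$. Since $\ell$ is bounded, Lemma \ref{green} yields
\[
S\eta_s(x)=\delta^s\bigl\{[z^s]\,F(z,t)/\Lambda(z)+O(\delta)\bigr\}.
\]
The coefficient is continuous in $(t,\theta_x)$. It remains to show that its value $\Xi$ at $(t^*,\theta^*)$ is not zero.

Since $s=2m+2\le2r$,
\[
\Lambda(z)=1+(-1)^r\gamma_rz^{2r}+(-1)^m\theta_xz^{2m}\{1-(r-m)z^2/12\}+O(z^{s+2}).
\]
Also $a_j(t^*)=0$ for odd $j$. Hence at $(t^*,\theta^*)$ the series $F-\Lambda$ has no term below $z^s$, and
\[
\Xi=a_s(t^*)+(-1)^m\theta^*(r-m)/12-(-1)^r\gamma_rI(r=m+1).
\]
If $2m=r$, this becomes
\[
(-1)^{m+1}\Xi=m\{(2m+1)\gamma_{m+1}-\gamma_m/12\}-\gamma_2I(m=1).
\]
As $\gamma_1=1/12$ and $\gamma_2=1/720$, the right side is $-1/240$ for $m=1$. For $m\ge2$ it is positive, because $\gamma_{m+1}/\gamma_m>(4\pi^2\sum_{l\ge1}l^{-4})^{-1}>1/43$. If $2m=r+1$, then $m\ge2$ and
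\[
(-1)^{m+1}\Xi=r\{m(2m+1)\bar\gamma_{m+1}/3-(m-1)\bar\gamma_m/12\}-\gamma_3I(m=2).
\]
As $\gamma_3=1/30240$, the right side is $-1/60480$ for $m=2$. The sum $\sum_{l\ge1}(-1)^{l-1}l^{-2k}$ lies between $1-4^{-k}$ and $1-4^{-k}+9^{-k}$, so it increases with $k$. Thus $\bar\gamma_{m+1}/\bar\gamma_m>1/40$. For $m\ge3$ the right side therefore exceeds $r\bar\gamma_m(2m-5)(m-2)/120>0$.
\end{proof}

We turn to the stochastic part. Put $\zeta=K\log n/n$, $z_n=\{\log n/(nh)\}^{1/2}$ and
\[
\bm\xi=\frac Kn\sum_{i=1}^n\bm B(X_i)\{\tau-I(\varepsilon_i<0)\},\qquad
Z(x)=\bm B(x)^TA^{-1}\bm\xi=\frac1n\sum_{i=1}^nH(x,X_i)\{\tau-I(\varepsilon_i<0)\}.
\]
Note that $z_n^2\le\zeta\le n^{-1/2}\log n$. By Lemma \ref{green}, $Z(x)$ has mean zero and variance of order $1/(nh)$. Each entry of $A^{-1}\bm\xi$ is an average of $n$ independent centered variables whose size and variance are $O(1/h)$. By Bernstein's inequality, for large $n$ and with probability at least $1-n^{-4}$,
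\begin{equation}\label{xi}
\|A^{-1}\bm\xi\|_\infty\le Cz_n .
\end{equation}

\begin{lemma}\label{emp}
Fix $K$ and $\eta$ with $\|\eta\|_\infty\le L$. For a vector $\bm b$, write $e=\bm B^T\bm b-\eta$, and let $e_k$ be the supremum of $|e|$ on the support of $B_k$ in $[0,1]$. For large $n$, with probability at least $1-n^{-4}$,
\[
\Bigl|\frac Kn\sum_{i=1}^nB_k(X_i)\{\chi_i-I(\varepsilon_i<0)\}-K\int_0^1B_kwe\Bigr|\le C\bigl(e_k^2+\sqrt{e_k\zeta}+\zeta\bigr)
\]
for all $k$, all $\bm b$ with $e_k\le e_*/2$, and all $\chi_i$ with $I(\varepsilon_i<e(X_i))\le\chi_i\le I(\varepsilon_i\le e(X_i))$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{emp}]
On the support of $B_k$, the function $e$ depends on at most $2p+1$ coefficients, and these are bounded if $e_k\le e_*$. First let them lie in $n^{-1}\mathbb Z$, which leaves $O(n^{2p+1})$ choices. The variable $KB_k(X)\{I(\varepsilon<e(X))-I(\varepsilon<0)\}$ is bounded by $K$. By Assumption 2, it has mean $K\int B_kwe+O(e_k^2)$ and second moment $O(Ke_k)$. Bernstein's inequality and a union bound give the assertion for all $k$ and all grid points with $e_k\le e_*$, when $\chi_i=I(\varepsilon_i<e(X_i))$.

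For general $\bm b$, move each coefficient to the nearest grid point strictly below it, or strictly above it. This gives functions $e^-<e<e^+$ within $1/n\le\zeta$ of $e$. We have $I(\varepsilon_i<e^-(X_i))\le\chi_i\le I(\varepsilon_i<e^+(X_i))$, and the assertion follows because $B_k\ge0$.
\end{proof}

\begin{lemma}\label{lin}
There is $r_0\in(0,1/2)$ with the following property. Let $n$ be large, $\|\eta\|_s\le L$ and $\|S\eta-\eta\|_\infty\le r_0$. Suppose that (\ref{xi}) and the event of Lemma \ref{emp} hold. Then every minimizer of (\ref{obj}) satisfies $\|\hat\eta-\eta\|_\infty\le2r_0$ and
\begin{equation}\label{rem1}
|\hat\eta(x)-S\eta(x)-Z(x)|\le C\|S\eta-\eta\|_\infty^2+o(1).
\end{equation}
If also $x\in J$ and $h\le h_0$, with $h_0$ small enough, then
\begin{equation}\label{rem2}
|\hat\eta(x)-S\eta(x)-Z(x)|\le C\|\eta\|_s^2\beta+o(U),\qquad U:=\beta+(nh)^{-1/2}.
\end{equation}
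\end{lemma}

\begin{proof}[Proof of Lemma \ref{lin}]
Take $r_0\le e_*/4$. Let $\Psi$ be $K/n$ times the function (\ref{obj}). Let $\bm b^0=A^{-1}K\int w\eta\bm B$ be the coefficient vector of $S\eta$, and let $\mathcal C$ be the cube $\|\bm b-\bm b^0\|_\infty\le r_0$. On $\mathcal C$ we have $\|e\|_\infty\le2r_0$. Every subgradient of $\Psi$ at $\bm b\in\mathcal C$ has the form
\[
\frac Kn\sum_{i=1}^n\bm B(X_i)(\chi_i-\tau)+\theta D_m^TD_m\bm b=A(\bm b-\bm b^0)-\bm\xi+\bm\varrho,
\]
where $|\varrho_k|\le C(e_k^2+\sqrt{e_k\zeta}+\zeta)$ by Lemma \ref{emp}. So the values of the correspondence $\bm b\mapsto\bm b-A^{-1}\partial\Psi(\bm b)$ on $\mathcal C$ lie within $Cr_0^2+o(1)$ of $\bm b^0$. This is at most $r_0/2$ when $r_0$ is small and $n$ is large. The correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point in $\mathcal C$, which minimizes $\Psi$. Conversely, each minimizer in $\mathcal C$ is a fixed point, and hence lies within $r_0/2$ of $\bm b^0$. The set of minimizers is convex, so all minimizers lie in $\mathcal C$. For each of them,
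\begin{equation}\label{dec}
\hat\eta-\eta=(S\eta-\eta)+Z-\bm B^TA^{-1}\bm\varrho .
\end{equation}

Let $\omega(u)=e^{-c_0|u-x|/(4h)}$. It varies by a bounded factor on the support of any $B_k$. Lemma \ref{green} gives
\begin{equation}\label{wt}
\|\omega^i\bm B^TA^{-1}\bm\varrho\|_\infty\le C\max_k\omega(\delta\nu_k)^i|\varrho_k|,\qquad i=1,2 .
\end{equation}
Put $\bar e=\|\omega(\hat\eta-\eta)\|_\infty$ and $W=\|\omega(S\eta-\eta)\|_\infty+z_n+\zeta$. From (\ref{dec}) and the case $i=1$ we get $\bar e\le C(W+r_0\bar e+\sqrt{\bar e\zeta})$. Hence $\bar e\le CW$ for small $r_0$. The case $i=2$ of (\ref{wt}) then gives
\[
|\hat\eta(x)-S\eta(x)-Z(x)|\le C\bigl(W^2+\sqrt{W\zeta}\bigr),
\]
which implies (\ref{rem1}).

For (\ref{rem2}), apply (\ref{crude}) on a compact interval in $(0,1)$ whose interior contains $J$. Outside that interval, $\omega\le e^{-c/h}$. By (\ref{b3}), $W\le C\|\eta\|_s(\beta+\delta^r)+z_n+\zeta$. Since $\beta\le C$ for $h\le h_0$, and $\delta^{2r}\le C\beta$, we have $W^2\le C\|\eta\|_s^2\beta+C\zeta$. Moreover $U\ge c\{h^s+(nh)^{-1/2}\}\ge cn^{-s/(2s+1)}$. Thus $\zeta\sqrt{\log n}=o(U)$ and $\delta^r\zeta\le\log n/n=o(U^2)$. It follows that $W\zeta\le C(U\zeta\sqrt{\log n}+\delta^r\zeta)=o(U^2)$, which proves (\ref{rem2}).
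\end{proof}

\begin{proof}[Proof of Proposition \ref{risk}]
Choose $h_0$ so small that Lemmas \ref{bias}, \ref{lowbias} and \ref{lin} apply, and that $\|S\eta-\eta\|_\infty\le r_0$ for all $\eta\in\mathcal F$ when $h\le h_0$. Let $\Omega$ be the intersection of (\ref{xi}) and the event of Lemma \ref{emp}. Then $P(\Omega^c)\le2n^{-4}$.

First let $h\le h_0$. Then $\beta\le C$, and we must show that $R_n\asymp U^2$. On $\Omega$ the truncation is inactive. Since $|Z(x)|\le C/h\le Cn^{1/2}$, the event $\Omega^c$ contributes $O(n^{-3})$ to $E[\{S\eta(x)-\eta(x)+Z(x)\}^2]$. By (\ref{rem2}) and Minkowski's inequality, the square root of the risk at $\eta$ equals
\[
\bigl[\{S\eta(x)-\eta(x)\}^2+EZ(x)^2\bigr]^{1/2}+O(\|\eta\|_s^2\beta)+o(U).
\]
This is $O(U)$ by (\ref{fine}). For the lower bound, take $\eta=c_*\eta_j$, where $j$ attains the maximum in Lemma \ref{lowbias}. This function belongs to $\mathcal F$ for small $c_*>0$. The last display is then at least $cc_*\beta+c(nh)^{-1/2}-Cc_*^2\beta-o(U)$. For a small fixed $c_*$, this is at least a constant multiple of $U$.

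Now let $h>h_0$. Then $\beta\ge c$ by (\ref{b3}), and we must show that $R_n\ge c$. Let $\phi(u)=\{1-(u-x)^2\}^N$. Since $|H|\le C/h_0$, we can fix $N$ so that $|S\phi(x)|\le1/2$, while $\phi(x)=1$. For $\eta=c_*\phi$ with small $c_*$, we have $\eta\in\mathcal F$ and $\|S\eta-\eta\|_\infty\le Cc_*\le r_0$. By (\ref{xi}) and (\ref{rem1}), on $\Omega$,
\[
|\hat\eta(x)-\eta(x)|\ge c_*/2-Cc_*^2-o(1)\ge c_*/4 . \qedhere
\]
\end{proof}

We shall use the following consequence of Proposition \ref{risk}. For fixed $\sigma,c>0$,
\begin{equation}\label{princ}
\beta\ge ch^\sigma\quad\text{implies}\quad R_n(x;K,\lambda)\ge c'n^{-\alpha(\sigma)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Here $2m=r$ and $s=r+2$. Put $\beta_K=K^{-r-1}\nz{Kx}+K^{-r-2}$ and $K^*=K_n^*(x)$. We have $K_0\le K^*\le n^{1/(2r+1)}$ and
\begin{equation}\label{bal}
K_0^{-2r-4}=K_0/n,\qquad K_1^{-2r}(q_kq_{k+1})^{-2}=K_1/n .
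\end{equation}

{\it Upper bound.} We construct $K\asymp K^*$ such that
\begin{equation}\label{goodK}
\nz{Kx}\to0,\qquad \beta_K\le2\sqrt{K/n}.
\end{equation}
If $x$ is rational, take the least multiple of its denominator that is at least $K_0$. If $x$ is irrational and $K^*=q_{k+1}$, take $K=q_{k+1}$; then $\nz{Kx}<1/K$ and $K>K_0$. Otherwise take $K=q_k\lceil K^*/q_k\rceil\in[K^*,2K^*]$; then $K\ge\max(K_0,K_1)$, and $\nz{Kx}\le K/(q_kq_{k+1})\le2/q_k$ by (\ref{cf}). In each case (\ref{goodK}) follows from (\ref{bal}).

Since $(-1)^ma_r(0)=\gamma_m>0$, the choice (\ref{lam}) gives $d_r=0$ for large $n$. Also $|d_{r+1}|\le C\nz{Kx}$. Thus $\beta\le C\beta_K$ and $h\asymp\delta$, and Proposition \ref{risk} gives $R_n^*(x)\le CK^*/n$.

{\it Lower bound.} By (\ref{b3}) and (\ref{princ}), every tuning has $R_n\ge cn^{-\alpha(r+2)}=cK_0/n$. This settles rational $x$, so let $x$ be irrational. If $\theta>\bar\theta$, then (\ref{b1}) and (\ref{princ}) give $R_n\ge cn^{-\alpha(r)}\ge cK^*/n$.

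Let $\theta\le\bar\theta$. Because $(-1)^ma_r(1/2)<0$ and $\theta_x\ge0$, we have $|d_r|\ge c$ for $t$ in a fixed neighborhood of $1/2$. Outside that neighborhood, $|d_{r+1}|\ge c\nz t$. Hence $\beta\ge c\beta_K$ and $R_n\ge c(\beta_K^2+K/n)$. This is enough if $K\ge K^*/2$.

If $K<K^*/2$, then $K<q_{k+1}/2$, so $K|x-x_k|<1/(2q_k)$. The distance from $Kx$ to the lattice $q_k^{-1}\mathbb Z$ is therefore exactly $K|x-x_k|$. This lattice contains $\mathbb Z$, so $\nz{Kx}\ge K/(2q_kq_{k+1})$ by (\ref{cf}). As $K<\max(K_0,K_1)$, we obtain from (\ref{bal}) that
\[
\beta_K^2\ge\max\Bigl\{K^{-2r-4},\frac{K^{-2r}}{4q_k^2q_{k+1}^2}\Bigr\}\ge\frac{\max(K_0,K_1)}{4n}\ge\frac{K^*}{4n}.
\]

{\it Consequences.} Let $x$ be irrational, and put $\varsigma_k=\log q_k/\log q_{k+1}\le1$. Then $n=K_1^{2r+1}q_{k+1}^{2+2\varsigma_k}$. Hence both $\min(K_1,q_{k+1})$ and $K_0$ are at most $n^{1/(2r+3+2\varsigma_k)}$, and so is $K^*$. Equality holds at $n=q_{k+1}^{2r+3}q_k^2$, for which $q_k\le K_0<q_{k+1}$ and $K^*=K_1=q_{k+1}$. Since $\liminf_k\varsigma_k=1/(\mu(x)-1)$, the formula for the upper limit follows. At these values of $n$ we have $K^*/K_0=(q_{k+1}/q_k)^{2/(2r+5)}$, while always $K^*/K_0\le q_{k+1}/q_k$. Thus $K^*=O(K_0)$ if and only if $x$ is badly approximable.
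\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
By (\ref{b1})--(\ref{b3}), $\beta\ge ch^{\bar\sigma}$ in each of the four cases. So (\ref{princ}) gives the first assertion. The case $2m=r$ is contained in Theorem \ref{main}.

Let $2m<r$. Let $t_0$ be a zero of $a_r$, put $N=\lceil n^{1/(2r+3)}\rceil$, and choose $k$ with $q_k\le N<q_{k+1}$. By (\ref{cf}), any $q_k$ consecutive multiples of $x$ come within $2/q_k$ of every point modulo $1$. So some $K\in(N,2N]$ has $\nz{Kx-t_0}\le2/q_k$. With $\lambda=0$ we get $\beta\le CN^{-r-1}q_{k+1}/q_k$. The ratio $q_{k+1}/q_k$ is bounded for badly approximable $x$, and it is $n^{o(1)}$ if $\mu(x)=2$. Proposition \ref{risk} gives both upper bounds.

Let $2m>r$. Take $K=\lfloor n^{1/2}\rfloor$ and choose $\lambda$ so that $h=n^{-1/(4m+1)}$. Then $\beta\le C(h^{2m}+\delta^r)\le Ch^{2m}$. Hence $R_n^*(x)\le Cn^{-\alpha(2m)}$ for every $x$, which settles the case $2m\ge r+2$.

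Finally let $2m=r+1$. If $x$ is a reduced fraction with even denominator, then $t=1/2$ along an arithmetic progression of $K$. With $\theta_x=r\bar\gamma_m$ we have $\beta=K^{-r-3}$, and we take $K\asymp n^{1/(2r+7)}$. If instead $\mu(x)=2$, then $|d_r|\ge c\nz{2Kx}\ge c_\epsilon\delta^{1+\epsilon}$ for every $\epsilon>0$. Together with (\ref{b1}), this gives $\beta\ge c'_\epsilon h^{2m+\epsilon}$ for every tuning. Now (\ref{princ}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Let $\mathcal F$ be a ball of $C^{p+3}[0,1]$ about zero that contains $\eta$. The existence of $K_n\asymp K_n^*(x)$ was shown in (\ref{goodK}). Since $(K_0/K)^{r+5/2}\le\Delta_n$, we have $K\to\infty$. Write $\theta,A,Z$ for the quantities that belong to (\ref{lam}), and $\hat\theta,\hat A,\hat Z,\hat\beta$ for those that belong to its plug-in version.

With probability tending to one, $\hat\theta$ lies below a fixed constant, the event of Lemma \ref{emp} holds, and $\|\bm\xi\|_\infty\le C\sqrt\zeta$ by Bernstein's inequality. The last two events do not involve $\lambda$. By Lemma \ref{green}, (\ref{xi}) then holds for $\hat A$. Lemmas \ref{bias} and \ref{lin} are deterministic, so they give
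\[
\hat\eta(x)-\eta(x)=\hat Z(x)+O_P(\hat\beta)+o_P\bigl(\sqrt{K/n}\bigr).
\]
As in the proof of Theorem \ref{main},
\[
\hat\beta\le C\{\beta_K+\delta^r|\hat w-w(x)|\}=\sqrt{K/n}\;O_P\bigl(\Delta_n+(K_0/K)^{r+1/2}\bigr).
\]
This is $O_P(\sqrt{K/n})$, and it is $o_P(\sqrt{K/n})$ if $\Delta_n\to0$. Furthermore,
\[
\hat Z(x)-Z(x)=(\theta-\hat\theta)\bm B(x)^T\hat A^{-1}D_m^TD_mA^{-1}\bm\xi=O_P\bigl(K_0^{-2}\sqrt\zeta\bigr)=o_P\bigl(\sqrt{K/n}\bigr).
\]
The variance of $Z(x)$ is $K\Phi_n(x)/n$, so $\Phi_n(x)\asymp1$ by Lemma \ref{green}. The independent summands of $Z(x)$ are $O(K/n)=o(\sqrt{K/n})$. Lindeberg's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{meas}]
It suffices to treat the part of the set that lies in a fixed compact interval $J\subset(0,1)$, along those $n$ for which it is nonempty. For $x$ in this part, Proposition \ref{risk} gives $h\ge n^{-1/(2\sigma_0+1)}$ for large $n$, and
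\[
\beta\le C\epsilon_n^{1/2}n^{-\sigma_0/(2\sigma_0+1)}\le C\epsilon_n^{1/2}h^{\sigma_0}.
\]
Since $\beta\ge\delta^s$, we have $\delta\to0$. By (\ref{b1}), $\theta\le\bar\theta$ for large $n$. Hence $h\asymp\delta$ and $|d_r|\le C\epsilon_n^{1/2}$. Within one knot interval, $\theta_x$ varies by $O(\delta)$. So $a_r(t)$ must lie in an interval of length $O(\epsilon_n^{1/2}+\delta)$ determined by that knot interval. Because $a_r$ is a fixed nonconstant polynomial on $[0,1]$, the proportion of such $t$ tends to zero, uniformly over the knot intervals.
\end{proof}

\end{document}
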